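\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{\underline{Step #1.}}}
\renewcommand{\abstractname}{Summary}

\title{On grazing trajectories and the minimal time of uniform null
controllability of transport-diffusion equations}
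\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine how far the theorems of Et-Tahri, B\'arcena-Petisco, Boutaayamou and
Maniar on the cost of null controllability of a transport-diffusion equation with
Neumann conditions and vanishing viscosity can be improved. Let the domain and the
interior control region be $\mathcal C^3$. For every $W^{2,\infty}$ velocity, we prove
that the cost in time $T$ explodes exponentially as soon as one trajectory remains
within distance $e^{-C(1+T)}$ of the uncontrolled region. Hence the minimal time of
uniform controllability strictly exceeds the flushing time whenever the latter is
finite. We prove a converse for gradients of $W^{3,\infty}$ functions that point
strictly outward on the boundary and whose backward trajectories meet the closed
control region in every time window of a fixed length. In this class the minimal time
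is comparable, up to constants, to the time $T$ at which the depth reached by all
trajectories equals $e^{-T}$. Its dependence on the radius $r_0$ in the flushing
condition improves from $r_0^{-2}$ to $\log(1/r_0)$. An explicit time-periodic family,
with fixed geometry and bounded velocities and flushing times, shows in every dimension
that the logarithm is necessary. The minimal time is therefore not comparable to the
flushing time. In dimension at least two, the limit of this family has a null
controllable transport equation, although its viscous cost explodes exponentially for
every control time.
\end{abstract}

\section{Introduction and main results}

A transport equation can be controlled when the flow carries every particle through
the control region. One would like to know how much longer one must wait for the
controls to remain bounded when a small viscosity is added. We show that the answer
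depends on how deeply the particles enter that region.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$
and outward normal $\n$, and let $\omega\subset\Omega$ be a nonempty open set. For
$T>0$ we write $\Omega_T=\Omega\times(0,T)$, and similarly $\omega_T$ and $\Gamma_T$.
For $\eps\in(0,1)$ we consider
\begin{equation}\label{direct}
\left\{\begin{aligned}
\partial_ty-\eps\Delta y+\B(x,t)\cdot\nabla y&=u\mathbf 1_\omega&&\text{in }\Omega_T,\\
\partial_\n y&=0&&\text{on }\Gamma_T,\\
y(\cdot,0)&=y_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
and its adjoint system
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
\partial_t\varphi+\eps\Delta\varphi+\nabla\cdot(\varphi\B)&=0&&\text{in }\Omega_T,\\
(\eps\nabla\varphi+\varphi\B)\cdot\n&=0&&\text{on }\Gamma_T,\\
\varphi(\cdot,T)&=\varphi_T\in L^2(\Omega).
\end{aligned}\right.
\end{equation}

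\begin{definition}
The cost of null controllability and the minimal time of uniform controllability are
\[
\K(\eps,T):=\sup_{\varphi_T\neq0}
\frac{\|\varphi(\cdot,0)\|_{L^2(\Omega)}}{\|\varphi\|_{L^2(\omega_T)}},\qquad
T_M:=\inf\Big\{T>0:\ \limsup_{\eps\to0}\K(\eps,T)<\infty\Big\},
\]
with $\inf\varnothing=\infty$.
\end{definition}

By duality, $\K$ is the best constant such that each $y_0$ is driven to $y(\cdot,T)=0$
by a control with $\|u\|_{L^2(\omega_T)}\le\K\|y_0\|_{L^2(\Omega)}$. It is nonincreasing
in $T$.

\medskip\noindent\textbf{Notations.}
\begin{enumerate}[label=(N\arabic*)]
\item $B(x,R)$ is the open Euclidean ball and $U:=\Omega\setminus\overline\omega$ is the
uncontrolled region.
\item $\Phi(t,t_0,x_0)$ is the flow of $\B$. A \emph{trajectory} is a solution
$\gamma:[0,\infty)\to\R^d$ of $\gamma'(t)=\B(\gamma(t),t)$.
\item $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and scalar product of $L^2$ in the
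space variable, $\|\cdot\|_A$ is the norm of $L^2(A\cap\Omega)$, and
$\varphi(t):=\varphi(\cdot,t)$.
\end{enumerate}

Our starting point is the paper \cite{EBBM} of Et-Tahri, B\'arcena-Petisco, Boutaayamou
and Maniar. Their flushing condition, with parameters $T_0,r_0>0$, reads
\begin{equation}\tag{$\mathcal{FC}$}\label{FC}
\forall x_0\in\overline\Omega,\ \forall t_0\ge T_0,\ \exists t\in(t_0-T_0,t_0):\quad
\Phi\big(t,t_0,\overline B(x_0,r_0)\big)\subset\omega .
\end{equation}
For a time-dependent gradient field pointing strictly outward on $\Gamma$, they prove
that \eqref{FC} implies $T_M\le\rho_0T_0$. The factor $\rho_0$ given by their proof grows
at least like $r_0^{-2}$. They also prove that the cost explodes exponentially if a
trajectory stays in $\Omega\setminus\overline\omega$, by an argument that takes $T$
small. Neither theorem covers trajectories that touch $\partial\omega$ without entering
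$\omega$. In their introduction they raise the conjecture that $T_M$ is, up to a factor,
the time needed to reach $\omega$.

We shall use the following hypotheses, where $L\ge1$. The first one is in force
throughout.
\begin{enumerate}[label=(H\arabic*), ref=(H\arabic*)]
\item\label{H1} $\B\in W^{2,\infty}(\R^d\times(0,\infty))^d$, and $\B$ and its first and
second derivatives are bounded by $L$ in Euclidean norm.
\item\label{H2} $\omega\subset\subset\Omega$, and both sets are of class $\mathcal C^3$.
\item\label{H3} $\B=\nabla f$, with $\|f\|_{W^{3,\infty}(\R^d\times(0,\infty))}\le L$ and
$\partial_\n f\ge1/L$ on $\Gamma\times(0,\infty)$.
\item\label{H4} There is $T_0>0$ such that, for all $x_0\in\overline\Omega$ and
$t_0\ge T_0$, one has $\Phi(t,t_0,x_0)\in\overline\omega$ for some $t\in[t_0-T_0,t_0]$.
\end{enumerate}
Hypothesis \ref{H4} is weaker than \eqref{FC}, since it allows grazing. On the other
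hand, we ask for one more derivative of $f$ than \cite{EBBM}, and for smoother sets.

\begin{definition}
Under \ref{H2}, the \emph{penetration depth} at time $T$ is
\[
r(T):=\min_{\gamma\text{ trajectory}}\ \max_{0\le t\le T}\dist(\gamma(t),U).
\]
The \emph{flushing time} is $T_F:=\sup\{T\ge0:r(T)=0\}$. The \emph{penetration time}
$T_\sharp$ is the unique solution of
\[
r(T_\sharp)=e^{-T_\sharp},
\]
with $T_\sharp:=\infty$ if $r\equiv0$.
\end{definition}

The function $r$ is continuous and nondecreasing (Lemma \ref{flow}). One has $T>T_F$
exactly when every trajectory enters $\omega$ or is outside $\overline\Omega$ at some
time in $[0,T]$. Our first result improves the upper bound of \cite{EBBM}. It is proved
in Appendix A.

\begin{theorem}\label{upper}
Assume \ref{H1}--\ref{H4}. There is $C>0$, depending only on $\Omega,\omega,L$ and $T_0$,
such that:
\begin{enumerate}[label=(\arabic*)]
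\item $\limsup_{\eps\to0}\eps\log\K(\eps,T)\le Ce^{-T/C}$ for all $T\ge1$;
\item $T_M\le C(1+T_\sharp)$;
\item if \eqref{FC} holds with the same $T_0$ and some $r_0\le1$, then
$T_M\le C\log(2/r_0)$.
\end{enumerate}
\end{theorem}

The second result is a lower bound. It requires neither a gradient structure, nor a sign
on $\Gamma$, nor a small time. The trajectory may touch $\partial\omega$ or $\Gamma$,
glide along them, and even cross them slightly. This result and the two that follow it
are proved in Appendix B.

\begin{theorem}\label{lower}
Assume \ref{H1} and let $\varrho\in(0,1]$. There is $C\ge1$, depending only on $d,L$ and
$\varrho$, with the following property. Let $T>0$, let $\gamma$ be a trajectory, and let
$m\in W^{2,\infty}(0,T)^d$ satisfy $|m'|,|m''|\le L$. Suppose that, for all $t\in[0,T]$,
\begin{enumerate}[label=(\arabic*)]
\item $B(m(t),\varrho)\subset\Omega\setminus\omega$,
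\item $|\gamma(t)-m(t)|\le\varrho+e^{-C(1+T)}$.
\end{enumerate}
Then
\begin{equation}\label{explosion}
\liminf_{\eps\to0}\eps\log\K(\eps,T)\ge e^{-C(1+T)}.
\end{equation}
\end{theorem}

For smooth sets the moving ball can always be found, and we obtain the following.

\begin{corollary}\label{cor}
Assume \ref{H1} and \ref{H2}. There is $C\ge1$, depending only on $\Omega,\omega$ and
$L$, such that \eqref{explosion} holds whenever $r(T)\le e^{-C(1+T)}$. Moreover:
\begin{enumerate}[label=(\arabic*)]
\item $T_M\ge T_\sharp/C-1$;
\item $T_M>T_F$ whenever $T_F<\infty$.
\end{enumerate}
\end{corollary}

Under \ref{H1}--\ref{H4}, the two bounds together determine the minimal time up to
constants that depend only on $\Omega,\omega,L,T_0$:
\begin{equation}\label{law}
C^{-1}T_\sharp-1\le T_M\le C(1+T_\sharp).
\end{equation}
The next theorem shows that $T_\sharp$ cannot be replaced here by $T_F$ or by $T_0$.

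\begin{theorem}\label{family}
Let $d\ge1$, $\Omega=B(0,4)$ and $\omega=\{1<|x|<3\}$. Put
$e(t)=(\cos t,\sin t,0,\dots,0)$ if $d\ge2$, and $e(t)=\cos t$ if $d=1$. For
$0\le a\le1/2$, let $\B=\nabla f_a$, where
\[
f_a(x,t)=\tfrac12\,\zeta(x)\,\big|x-(1+a)(e(t)-e'(t))\big|^2
\]
and $\zeta\in\mathcal C_c^\infty(\R^d)$ is a fixed function equal to $1$ on $B(0,6)$.
Then \ref{H1}--\ref{H4} hold with $T_0=9$ and with $L$ independent of $a$. There is
$C>0$, independent of $a$, such that:
\begin{enumerate}[label=(\arabic*)]
\item If $a>0$, then \eqref{FC} holds with $T_0=9$ and $r_0=a$, and
\[
C^{-1}\log(1/a)-1\le T_M\le C\log(1/a).
\]
\item If $a=0$, then $T_M=\infty$. More precisely, for all $T\ge1$,
\[
e^{-C(1+T)}\le\liminf_{\eps\to0}\eps\log\K(\eps,T)
\le\limsup_{\eps\to0}\eps\log\K(\eps,T)\le Ce^{-T/C}.
\]
\item If $a=0$ and $d\ge2$, the transport equation
$\partial_ty+\B\cdot\nabla y=u\mathbf 1_\omega$ in $\Omega$ is null controllable in time
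$9$, with $\|u\|_{L^2(\omega_9)}\le C\|y_0\|$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $a>0$ these fields satisfy all the assumptions of the uniform controllability
theorem of \cite{EBBM}. Thus the conjecture recalled above fails, even if the factor may
depend on $\Omega$, $\omega$, $L$ and $T_0$. Theorem \ref{family} also shows that our
bounds are optimal up to the constants. The logarithm in Theorem \ref{upper} is
necessary, and neither occurrence of $e^{-C(1+T)}$ in Theorem \ref{lower} can be replaced
by a function that decays more slowly than every exponential.
\end{remark}

The same obstruction occurs for an autonomous field.

\begin{example}\label{rotation}
Let $\Omega$ be the unit disc and let $\B(x)=(x_2,-x_1)$ near $\overline\Omega$. This
rotation also serves as an example in \cite{EBBM}. Take $\omega=\Omega\cap\{x_1>-a\}$,
with $0\le a\le1/4$. Theorem \ref{lower} applies with $\gamma\equiv0$, $\varrho=1/4$ and
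$m\equiv(-a-1/4,0)$, and gives $T_M\ge C^{-1}\log(1/a)-1$. When $a=0$, every particle
except the centre spends half of each revolution in $\omega$. Nevertheless the cost
explodes exponentially for every $T$.
\end{example}

\begin{remark}
The lower bound is already attained by the datum $y_0\equiv1$. Its proof uses the
boundary condition only through Lemma \ref{apriori}. Hence Theorem \ref{lower} and
Corollary \ref{cor} also hold with Dirichlet conditions, for which that lemma is the
usual energy estimate.
\end{remark}

The problem goes back to Coron and Guerrero \cite{CG}, who treated a constant velocity on
an interval of length $\ell$. After a series of bounds, including those of Glass \cite{G}
and Lissy \cite{Li}, Koike and Laheurte \cite{KL} recently found the exact times for that
boundary control problem. They are $2$ and $2+2\sqrt2$ times the transit time, according
to the sign of the velocity. In any dimension and with Dirichlet conditions, Guerrero and
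Lebeau \cite{GL} proved uniform controllability in large time under a flushing condition,
and exponential explosion when a trajectory remains in $\Omega\setminus\overline\omega$.
Neumann and Robin conditions were then studied in \cite{BP,EBBM0,EBBM}.

The closest results on the minimal time are due to Laurent and L\'eautaud
\cite{LL1,LL2}, for autonomous gradient fields on closed manifolds or with Dirichlet
conditions. Using eigenfunctions, they showed that the ratio of the minimal time to the
flushing time admits no universal bound. In their examples the velocity becomes large
\cite[Theorem 1.6]{LL1}, the metric varies \cite[Corollary 1.10]{LL1}, or the control
region shrinks to balls of radius $\delta$ \cite[Corollary 1.9]{LL1}. In the last case
they obtain a lower bound of order $\log(1/\delta)$. In Theorem \ref{family} none of
these data degenerates, the order of $T_M$ is found from both sides, and $T_M$ becomes
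infinite in the limit. As far as we know, the two-sided estimate \eqref{law} and the
lower bound of Theorem \ref{lower} for general time-dependent fields are new.

Our proofs adapt two known ideas. The lower bound is a small-viscosity counterpart of the
lack of null controllability in a half-space, due to Micu and Zuazua \cite{MZ}, and of the
backward uniqueness theorem of Escauriaza, Seregin and \v Sver\'ak \cite{ESS}. As in the
work of Escauriaza, Kenig, Ponce and Vega \cite{EKPV}, we use a Gaussian weight with a
moving centre. The new ingredient is to take as its positivity set the image of
$B(m(t),\varrho)$ under a homothety centred at $\gamma(t)$, whose ratio grows
exponentially in time. This yields a Carleman estimate on arbitrarily long time
intervals. For the upper bound we keep the scheme of \cite{GL,EBBM}, which combines an
observability inequality with Agmon estimates, and we insert a propagation of smallness
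step of the type found in \cite{Poon,EFV,PW}. A solution of size $e^{\eta/\eps}$ is then
effectively observed on a neighbourhood of $\omega$ of width comparable to $\sqrt\eta$.
Each flushing therefore removes a fixed fraction of $\eta$, instead of a fixed amount of
order $r_0^2$.

Section \ref{S2} collects facts on trajectories, and Section \ref{S3} contains energy
estimates. Section \ref{S4} is concerned with weighted estimates, and Section \ref{S5}
with conclusions. The main results are proved in Appendices A and B, and the Carleman
estimate in Appendix C.

\section{Some preliminary results on trajectories}\label{S2}

By Gr\"onwall's lemma,
\begin{equation}\label{gronwall}
e^{-L|t-s|}|x-x'|\le|\Phi(t,s,x)-\Phi(t,s,x')|\le e^{L|t-s|}|x-x'|.
\end{equation}

\begin{lemma}\label{flow}
Assume \ref{H1} and \ref{H2}.
\begin{enumerate}[label=(\arabic*)]
\item The minimum defining $r$ is attained, $r(0)=0$, and $r$ is nondecreasing and
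$L$-Lipschitz.
\item Assume \ref{H4}. Let $t_1\ge0$, $R>0$, and let $\gamma$ be a trajectory. Then either
$\dist(\gamma(t_1+T_0),\Omega)\ge Re^{-LT_0}$, or $\dist(\gamma(s),\overline\omega)\le R$
for some $s\in[t_1,t_1+T_0]$.
\item If \eqref{FC} holds with $r_0\le1$, then $T_\sharp\le(L+1)T_0+\log(2/r_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The quantity to be minimized is a continuous function of $\gamma(0)$ that tends to
infinity with $|\gamma(0)|$. The other assertions follow from $|\gamma'|\le L$.

(2) If the first alternative fails, choose $x_0\in\Omega$ within distance $Re^{-LT_0}$ of
$\gamma(t_1+T_0)$, and apply \ref{H4} and \eqref{gronwall}.

(3) Let $\gamma$ be a trajectory with $\dist(\gamma(T_0),\Omega)<r_0/2$. Then
$B(\gamma(T_0),r_0/2)\subset\overline B(x_0,r_0)$ for some $x_0\in\Omega$. By \eqref{FC}
and \eqref{gronwall}, $\omega$ contains $B(\gamma(t),\frac12r_0e^{-LT_0})$ for some
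$t\le T_0$. Every other trajectory is at distance at least $r_0/2$ from $U$ at time $T_0$.
Thus $r(T_0)\ge\frac12r_0e^{-LT_0}$, and $r(T)\ge e^{-T}$ for
$T=(L+1)T_0+\log(2/r_0)$.
\end{proof}

The next lemma provides the moving ball required by Theorem \ref{lower}.

\begin{lemma}\label{ball}
Assume \ref{H1} and \ref{H2}. There are $\varrho\in(0,1]$ and $L'\ge L$, depending only on
$\Omega,\omega,L$, with the following property. If a trajectory satisfies
$\dist(\gamma(t),U)<\varrho$ on $[0,T]$, there is $m\in W^{2,\infty}(0,T)^d$ such that
\[
|m'|,|m''|\le L',\qquad B(m(t),\varrho)\subset U,\qquad
|\gamma(t)-m(t)|\le\varrho+\dist(\gamma(t),U).
\]
\end{lemma}

\begin{proof}
Let $\sd$ be the signed distance to $\partial U$, positive in $U$. Since $U$ is bounded
and $\mathcal C^3$, we can choose $\varrho$ so that $\sd$ is $\mathcal C^3$ on
$\{|\sd|\le3\varrho\}$, and $\sd(x+s\nabla\sd(x))=\sd(x)+s$ whenever $\sd(x)$ and
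$\sd(x)+s$ lie in $[-3\varrho,3\varrho]$. Define a $\mathcal C^{1,1}$ function by
\[
g(s)=\varrho-s\quad(s\le0),\qquad g(s)=\frac{(2\varrho-s)_+^2}{4\varrho}\quad(s\ge0).
\]
It satisfies $0\le g(s)\le\varrho+\max(-s,0)$ for all $s$, and
$\varrho\le s+g(s)\le2\varrho$ for $s\le2\varrho$. On $\{\sd>-\varrho\}$ put
$\Pi(x)=x+g(\sd(x))\nabla\sd(x)$, so that $\Pi(x)=x$ where $\sd\ge2\varrho$. This map has
bounded first and second derivatives, and $\sd(\Pi(x))\ge\varrho$. Since $|\gamma'|\le L$
and $|\gamma''|\le2L^2$, the curve $m=\Pi\circ\gamma$ has the required properties.
\end{proof}

\section{Energy estimates for the direct and adjoint systems}\label{S3}

Systems \eqref{direct} and \eqref{adjoint} have unique weak solutions in
$\mathcal C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$; see \cite[Section 3]{EBBM}.
Testing \eqref{adjoint} with $\varphi$ gives
\begin{equation}\label{energy}
-\frac{\mathrm d}{\mathrm dt}\|\varphi\|^2+\eps\|\nabla\varphi\|^2
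\le\frac{L^2}{\eps}\|\varphi\|^2 .
\end{equation}
Applied directly, Gr\"onwall's lemma would lose a factor $e^{CT/\eps}$. The conservation
of mass avoids this loss.

\begin{lemma}\label{apriori}
There is $C$, independent of $\eps$, such that the solutions of \eqref{direct} satisfy
\[
\|y\|_{L^2(\Omega_T)}+\eps\|\nabla y\|_{L^2(\Omega_T)}
\le C\eps^{-(d+1)/2}\big(\|y_0\|+\|u\|_{L^2(\omega_T)}\big).
\]
\end{lemma}

\begin{proof}
System \eqref{adjoint} preserves nonnegativity (test with the negative part) and the
integral (test with $1$). Hence $\|\varphi(t)\|_{L^1}\le\|\varphi(s)\|_{L^1}$ for
$t\le s$. Nash's inequality on $\Omega$ gives
\[
\|\varphi\|^2\le\delta^2\|\nabla\varphi\|^2+C\delta^{-d}\|\varphi\|_{L^1}^2,
\qquad0<\delta\le1.
\]
Inserting this in \eqref{energy} with $\delta=\eps/L$ and integrating, we obtain
$\|\varphi(t)\|\le C\eps^{-(d+1)/2}\|\varphi(s)\|$ for $0\le t\le s\le T$. By duality the
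evolution operators of \eqref{direct} obey the same bound, and Duhamel's formula estimates
$\sup_t\|y(t)\|$. The gradient is then estimated by integrating
\[
\frac{\mathrm d}{\mathrm dt}\|y\|^2+\eps\|\nabla y\|^2
\le\Big(\frac{L^2}\eps+1\Big)\|y\|^2+\|u\|_\omega^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{local}
For each $\omega'\subset\subset\omega$ there is $C$, independent of $\eps$, such that the
solutions of \eqref{adjoint} satisfy
$\|\varphi(s)\|_{\omega'}\le C\|\varphi\|_{L^2(\omega_T)}$ for all $s\in[0,T-1]$.
\end{lemma}

\begin{proof}
Let $\chi(x,t)$ be smooth, compactly supported in $\omega\times[s,s+1)$, and equal to $1$
on $\omega'\times\{s\}$. Testing with $\chi^2\varphi$ gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\chi\varphi\|^2=\eps\|\nabla(\chi\varphi)\|^2
+\int_\omega\Big(\chi\partial_t\chi-\eps|\nabla\chi|^2+\chi\B\cdot\nabla\chi
-\tfrac12\chi^2\nabla\cdot\B\Big)\varphi^2\dd x\ge-C\|\varphi\|_\omega^2 .
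\]
It remains to integrate over $(s,s+1)$.
\end{proof}

\section{Dissipation, propagation of smallness and Carleman estimate}\label{S4}

\subsection{Dissipation by Agmon inequality}

In this subsection we assume \ref{H1}--\ref{H3}. We use the following two results of
\cite{EBBM}.

The first is the Agmon inequality \cite[Section 4.1]{EBBM}, which relies on
$\B\cdot\n\ge0$. If $\theta$ is Lipschitz on $\overline\Omega\times[t,s]$ and
$\partial_t\theta+\B\cdot\nabla\theta-|\nabla\theta|^2\ge0$ almost everywhere, then the
solutions of \eqref{adjoint} satisfy
\begin{equation}\label{agmon}
\|e^{\theta(t)/\eps}\varphi(t)\|\le e^{dL(s-t)}\|e^{\theta(s)/\eps}\varphi(s)\|,
\qquad0\le t\le s\le T.
\end{equation}

The second is the observability inequality \cite[Section 4.3]{EBBM}, which we apply on the
interval $(T-1,T)$. There is $C_1>0$, depending only on $\Omega,\omega,L$, such that for
$T\ge1$ and $\eps$ small enough,
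\begin{equation}\label{obs}
\|\varphi(T-1)\|\le e^{C_1/\eps}\|\varphi\|_{L^2(\omega_T)}.
\end{equation}
This is the only place where the gradient structure is used.

The next statement is a local form of the dissipation estimates of \cite{GL,EBBM}.

\begin{proposition}\label{cover}
Let $0\le t_1<t_2\le T$ and $R>0$, and put $c_0=\frac14e^{-(2L+4)(t_2-t_1)}$. Suppose that
a time $s(\gamma)\in[t_1,t_2]$ is assigned to each trajectory $\gamma$. Then there are
finitely many trajectories $\gamma_j$ and a constant $C$, all independent of $\eps$ and
$\varphi$, such that, with $s_j=s(\gamma_j)$,
\[
\|\varphi(t_1)\|\le C\sum_j\|\varphi(s_j)\|_{B(\gamma_j(s_j),R)}
+Ce^{-c_0R^2/\eps}\|\varphi(t_2)\|.
\]
\end{proposition}

\begin{proof}
Fix $\gamma$ and $s=s(\gamma)$. For $t\in[t_1,s]$ put
\[
D=\Big(|x-\gamma(t)|-\tfrac R2e^{-L(s-t)}\Big)_+,\qquad
\lambda=e^{-(2L+4)(t-t_1)},\qquad\theta=-\lambda D^2 .
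\]
Then $(\partial_t+\B\cdot\nabla)D\le LD$ and $\lambda\le1$, so that
\[
\partial_t\theta+\B\cdot\nabla\theta-|\nabla\theta|^2\ge(4\lambda-4\lambda^2)D^2\ge0 .
\]
At time $t_1$, $\theta$ vanishes on $B_\gamma:=B(\gamma(t_1),\frac R2e^{-L(t_2-t_1)})$. At
time $s$, one has $\theta\le0$ everywhere and $\theta\le-c_0R^2$ outside $B(\gamma(s),R)$.
We apply \eqref{agmon} with this weight on $[t_1,s]$, and with the weight $0$ on
$[s,t_2]$. This gives
\[
\|\varphi(t_1)\|_{B_\gamma}\le C\|\varphi(s)\|_{B(\gamma(s),R)}
+Ce^{-c_0R^2/\eps}\|\varphi(t_2)\|.
\]
Finitely many of the balls $B_\gamma$ cover $\overline\Omega$.
\end{proof}

\subsection{A weighted identity}

We now work in the frame $z=x-\gamma(t)$ of a trajectory, in which the velocity becomes
\begin{equation}\label{relative}
b(z,t)=\B(\gamma(t)+z,t)-\B(\gamma(t),t).
\end{equation}
By \ref{H1},
\begin{equation}\label{bbounds}
|b|\le L|z|,\qquad|\partial_tb|\le2L^2|z|,\qquad|\nabla b|\le L,\qquad|\nabla^2b|\le L .
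\end{equation}
These bounds are preserved by a change of sign and by time reversal.

Let $I$ be a compact time interval, and let $b$ be any field satisfying \eqref{bbounds}.
Let $\theta(z,t)$ be a polynomial of degree at most two in $z$, with coefficients in
$W^{2,\infty}(I)$. We call $w$ \emph{admissible} if
$w\in H^1(I;L^2(\R^d))\cap L^2(I;H^2(\R^d))$ and $w$ has bounded support. For such $w$ we
set
\begin{gather*}
Pw=\partial_tw+b\cdot\nabla w-\eps\Delta w,\qquad\psi=e^{\theta/\eps}w,\qquad
F=e^{\theta/\eps}Pw+\tfrac12(\nabla\cdot b)\psi,\\
X=b+2\nabla\theta,\qquad W=\partial_t\theta+b\cdot\nabla\theta+|\nabla\theta|^2,\\
E=\|\psi\|^2,\qquad Q=\eps\|\nabla\psi\|^2-\frac1\eps\int W\psi^2\dd z,\\
J=2\eps\int(\nabla X)\nabla\psi\cdot\nabla\psi\dd z
+\eps\int\psi\,\nabla(\nabla\cdot b)\cdot\nabla\psi\dd z
+\frac1\eps\int(\partial_tW+X\cdot\nabla W)\psi^2\dd z .
\end{gather*}
The following is the standard logarithmic convexity computation (compare \cite{EKPV}).

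\begin{lemma}\label{identity}
The functions $E$ and $Q$ are absolutely continuous, and almost everywhere
\[
E'=-2Q+2(F,\psi),\qquad Q'\le\tfrac12\|F\|^2-J .
\]
Where $E>0$, the frequency $N=Q/E$ satisfies $N'\le(\frac12\|F\|^2-J)/E$.
\end{lemma}

\begin{proof}
Put $S=-\eps\Delta-W/\eps$ and $A=X\cdot\nabla+\frac12\nabla\cdot X$. The operator $S$ is
symmetric and $A$ is skew-symmetric. A direct computation gives
$\partial_t\psi+A\psi+S\psi=F$. Since $Q=(S\psi,\psi)$, the formula for $E'$ follows.

We have $\nabla(\nabla\cdot X)=\nabla(\nabla\cdot b)$, and integration by parts yields
\[
2(S\psi,A\psi)=2\eps\int(\nabla X)\nabla\psi\cdot\nabla\psi
+\eps\int\psi\,\nabla(\nabla\cdot b)\cdot\nabla\psi+\frac1\eps\int(X\cdot\nabla W)\psi^2 .
\]
Therefore, with $G=S\psi-F/2$,
\[
Q'=2(S\psi,\partial_t\psi)-\frac1\eps\int\partial_tW\,\psi^2
=2(S\psi,F-S\psi)-J=\tfrac12\|F\|^2-2\|G\|^2-J .
\]
Finally, $QE'=\frac12(F,\psi)^2-2(G,\psi)^2\ge-2\|G\|^2E$. Hence
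$Q'E-QE'\le(\frac12\|F\|^2-J)E$.
\end{proof}

\subsection{Propagation of smallness}

We need a doubling estimate at a single time, in the spirit of \cite{EFV,PW}. What matters
is that the loss at scale $R$ is of order $R^2/\eps$ in the exponent.

\begin{proposition}\label{doubling}
Assume \ref{H1} and \ref{H2}. There are $K\ge1$ and $R_0>0$, depending only on
$\Omega,\omega,L$, such that for each $R\in(0,R_0]$ there is $\eps_0>0$ with the following
property. Let $\eps<\eps_0$, $x_1\in\omega$ and $t_1\in[0,T-1]$. Let $\varphi$ solve
\eqref{adjoint}, with $\|\varphi(t)\|\le1$ for $t\in[t_1,t_1+1]$. Then
\[
\|\varphi(t_1)\|_{B(x_1,R/8)}\le e^{-KR^2/\eps}\quad\Longrightarrow\quad
\|\varphi(t_1)\|_{B(x_1,R)}\le e^{-R^2/\eps}.
\]
\end{proposition}

\begin{proof}
Let $\rho=\frac14\min\{1,\dist(\omega,\Gamma)\}$ and $\tau=\rho/(4L)$. Let
$\alpha\in(0,\tau]$ be a parameter to be chosen, and put
\[
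K_0=1+\frac1{8\alpha},\qquad K=K_0+1,\qquad R_0=\frac{\rho}{4\sqrt{K_0}}.
\]
In this proof, $C$ depends only on $\Omega,\omega,L$. In particular it does not depend on
$\alpha$ or $R$. We prove the contrapositive, so we assume that
$\|\varphi(t_1)\|_{B(x_1,R)}>e^{-R^2/\eps}$.

\step1 \textbf{Localization.} Let $\gamma$ be the trajectory with $\gamma(t_1)=x_1$, and
let $\chi\in\mathcal C_c^\infty(B(0,2\rho))$ satisfy $0\le\chi\le1$ and $\chi=1$ on
$B(0,\rho)$. For $t\in I=[0,\tau]$ put
\[
w(z,t)=\chi(z)\,\varphi\big(\gamma(t_1+\tau-t)+z,\ t_1+\tau-t\big).
\]
This only involves points of $B(x_1,3\rho)\subset\subset\Omega$ and times less than
$T-1/2$. By interior regularity, $w$ is admissible. Let $b$ be the opposite of the field
\eqref{relative}, evaluated at time $t_1+\tau-t$. Then $Pw=-(\nabla\cdot b)w+g$, where $g$
is supported in $\{|z|\ge\rho\}$. By \eqref{energy},
$\eps\|\nabla\varphi\|_{L^2(\Omega\times(t_1,t_1+\tau))}\le C$, so that
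$\int_I\|g\|^2\le C$.

We take $\sigma=\tau+\alpha-t$ and $\theta=-|z|^2/(8\sigma)$. Since $\sigma\le1/(8L)$,
\begin{equation}\label{Fbound}
\|F\|\le C\sqrt E+e^{-\rho^2/(8\eps)}\|g\|.
\end{equation}

\step2 \textbf{Almost monotonicity of the frequency.} Here
\[
X=b-\frac z{2\sigma},\qquad
W=-\frac{|z|^2}{16\sigma^2}-\frac{b\cdot z}{4\sigma}\le-\frac{|z|^2}{32\sigma^2}.
\]
Consequently,
\begin{equation}\label{Qbound}
Q\ge\eps\|\nabla\psi\|^2+\frac1{32\eps\sigma^2}\int|z|^2\psi^2\dd z .
\end{equation}
By \eqref{bbounds}, we have $2\nabla X=-\sigma^{-1}\mathrm{Id}+O(1)$ and
$\partial_tW+X\cdot\nabla W=W/\sigma+O(|z|^2/\sigma^2)$. Together with \eqref{Qbound}, this
gives $J\ge-(\sigma^{-1}+C)Q-CE$.

Our assumption implies $\sqrt{E(\tau)}\ge e^{-K_0R^2/\eps}\ge e^{-\rho^2/(16\eps)}$. Since
$Q\ge0$, Lemma \ref{identity} and \eqref{Fbound} give
\[
\sqrt{E(\tau)}\le C\sqrt{E(t)}+Ce^{-\rho^2/(8\eps)},\qquad t\in I.
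\]
For small $\eps$ it follows that $E(t)\ge E(\tau)/C$ on $I$, and then that
$\int_I\|F\|^2/E\le C$. Lemma \ref{identity} also yields
$(\sigma N)'\le C\sigma N+C+\|F\|^2/(2E)$. By Gr\"onwall's lemma,
\begin{equation}\label{mono}
\alpha N(\tau)\le C\big(\sigma(t)N(t)+1\big),\qquad t\in I.
\end{equation}

\step3 \textbf{Concentration.} We integrate $E'/E=-2N+2(F,\psi)/E$ and use $E(0)\le1$. This
gives $\int_IN\le K_0R^2/\eps+C$. Next we divide \eqref{mono} by $\sigma$ and integrate
over $I$. Since $\alpha K_0\le2$, we obtain
\[
\eps\alpha^2N(\tau)\le\frac{CR^2}{\log(1+\tau/\alpha)}+C\eps .
\]
We now fix $\alpha$, independently of $R$, so small that the first term on the right is at
most $2^{-13}R^2$. For $\eps$ small the second term obeys the same bound. Then
\eqref{Qbound} gives
\[
\int|z|^2\psi(z,\tau)^2\dd z\le\tfrac12(R/8)^2E(\tau).
\]
Thus at least half of $E(\tau)$ is carried by $B(0,R/8)$. As $|\psi|\le|w|$, we conclude
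that
\[
\|\varphi(t_1)\|^2_{B(x_1,R/8)}\ge\tfrac12e^{-2K_0R^2/\eps}>e^{-2KR^2/\eps}
\]
for $\eps$ small enough.
\end{proof}

\subsection{A Carleman estimate in an expanding ball}

Let $b$ satisfy \eqref{bbounds} on $I=[0,T]$. Let $\varrho\in(0,1]$ and
$\varrho_1\in[\varrho,2\varrho]$, and let $p\in W^{2,\infty}(0,T)^d$ satisfy
\begin{equation}\label{pbounds}
|p|\le\varrho_1,\qquad|p'|\le3L^2,\qquad|p''|\le3L^2 .
\end{equation}
For $\mu\ge1$ we introduce
\begin{equation}\label{weight}
k(t)=e^{-\mu^2(T-t)},\qquad
\theta(z,t)=\mu\big(k(t)^2\varrho_1^2-|z-k(t)p(t)|^2\big).
\end{equation}
The set $\{\theta(\cdot,t)>0\}$ is the image of $B(p(t),\varrho_1)$ under
$z\mapsto k(t)z$.

\begin{proposition}\label{carleman}
There is $\mu\ge1$, depending only on $d,L$ and $\varrho$, such that the following holds
for all $T>0$ and all sufficiently small $\eps$. If $w$ is admissible, supported in
$\{\theta\ge0\}$, and $w(\cdot,T)=0$, then $\psi=e^{\theta/\eps}w$ satisfies
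\begin{equation}\label{carl}
\int\Big(\frac1\eps W\psi^2-\eps|\nabla\psi|^2\Big)(z,0)\dd z
\le\int_0^T\!\!\int e^{2\theta/\eps}|Pw|^2\dd z\dd t .
\end{equation}
\end{proposition}

The proof is postponed to Appendix C. It is essential that $\mu$ does not depend on $T$.

\section{Conclusions}\label{S5}

Under \ref{H1}--\ref{H4}, the minimal time of uniform controllability is determined up to
constants by the penetration time, and is not comparable to the flushing time. Several
questions are left open. Our proofs use the bound $|\partial_tb|\le C|z|$, and we do not
know whether \eqref{law} holds when $f$ is only $W^{2,\infty}$. We have not sought the
best dependence of the upper bound on $T_0$. The family of Theorem \ref{family} depends on
time and the field of Example \ref{rotation} is not a gradient, so they do not decide the
conjecture for bounded families of autonomous gradient fields in a fixed geometry.
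Finally, Theorem \ref{lower} requires an interior ball. For a trajectory that touches a
corner of $U$, the results on backward uniqueness in cones \cite{LS} suggest that the
answer depends on the angle.

\section*{Appendix A}

\textbf{Proof of Theorem \ref{upper}:}
Fix $T\ge1$. We only consider solutions of \eqref{adjoint} with
$\|\varphi\|_{L^2(\omega_T)}\le1$. For $t\in[0,T-1]$ put
\[
\Theta(t)=\limsup_{\eps\to0}\ \eps\log\ \sup_\varphi\|\varphi(t)\| .
\]
By \eqref{agmon} with $\theta=0$, the function $\Theta$ is nondecreasing. By \eqref{obs},
$\Theta(T-1)\le C_1$.

\step1 We show that there is $\kappa\in(0,1)$, depending only on $\Omega,\omega,L,T_0$,
such that
\begin{equation}\label{contraction}
\Theta(t_1+T_0+1)<\eta\quad\Longrightarrow\quad\Theta(t_1)<(1-\kappa)\eta
\end{equation}
whenever $0<\eta\le C_1+1$ and $0\le t_1\le T-T_0-2$.

By \ref{H2}, there is $R_1>0$ such that for all $R\le R_1$ and $x\in\overline\omega$ one
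can find $x_1$ with $|x_1-x|\le R$ and $B(x_1,R)\subset\omega$. Let $K$ and $R_0$ be given
by Proposition \ref{doubling}. Fix $K'>16K$ so large that
$(C_1+1)/K'\le\min\{R_1,R_0/4\}^2$, and put $R=\sqrt{\eta/K'}$.

Assume that $\Theta(t_1+T_0+1)<\eta$. For small $\eps$, \eqref{agmon} gives
$\|\varphi(t)\|\le e^{\eta/\eps}$ for all $t\le t_1+T_0+1$. Let $s\le t_1+T_0$, and let
$x$ and $x_1$ be as above. By Lemma \ref{local}, for small $\eps$,
\[
\|e^{-\eta/\eps}\varphi(s)\|_{B(x_1,R/2)}\le Ce^{-K'R^2/\eps}\le e^{-K(4R)^2/\eps}.
\]
We apply Proposition \ref{doubling} to $e^{-\eta/\eps}\varphi$ with radius $4R$. Since
$B(x,3R)\subset B(x_1,4R)$, we obtain
\begin{equation}\label{enlarged}
\|\varphi(s)\|_{B(x,3R)}\le e^{(\eta-16R^2)/\eps}\qquad
\text{for all }x\in\overline\omega,\ s\le t_1+T_0 .
\end{equation}

Let $R'=Re^{-LT_0}$. By Lemma \ref{flow}(2), for each trajectory there is
$s(\gamma)\in[t_1,t_1+T_0]$ such that $B(\gamma(s(\gamma)),R')$ is either disjoint from
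$\Omega$ or contained in a ball $B(x,3R)$ with $x\in\overline\omega$. Proposition
\ref{cover} with radius $R'$, together with \eqref{enlarged}, gives
\[
\Theta(t_1)\le\eta-c_0e^{-2LT_0}R^2,\qquad c_0=\tfrac14e^{-(2L+4)T_0}.
\]
This proves \eqref{contraction} with $\kappa=c_0e^{-2LT_0}/(2K')$.

\step2 Iterating \eqref{contraction} from $\Theta(T-1)<C_1+1$, we find
\[
\Theta\big(T-1-j(T_0+1)\big)<(1-\kappa)^j(C_1+1)
\]
for every integer $j\ge0$ for which the argument of $\Theta$ is nonnegative. By
monotonicity there is $C_2$, depending only on $\Omega,\omega,L,T_0$, such that
\begin{equation}\label{decay}
\Theta(t)\le C_2e^{-(T-t)/C_2},\qquad0\le t\le T-1 .
\end{equation}
The case $t=0$ is assertion (1).

\step3 Suppose that $T_\sharp<\infty$ and $T\ge T_\sharp+1$, and put
$R=\frac12e^{-T_\sharp}$. By the definition of $T_\sharp$, for each trajectory there is
$s(\gamma)\in[0,T_\sharp]$ such that $B(\gamma(s(\gamma)),2R)$ does not meet $U$. This ball
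is connected, so by \ref{H2} it is either disjoint from $\Omega$ or contained in $\omega$.
Proposition \ref{cover} on $[0,T_\sharp]$ and Lemma \ref{local} give
\[
\|\varphi(0)\|\le C+C\exp\Big(-\frac{e^{-(2L+6)T_\sharp}}{16\eps}\Big)
\|\varphi(T_\sharp)\|,
\]
with $C$ independent of $\eps$. By \eqref{decay}, the right-hand side remains bounded as
$\eps\to0$ provided that
\[
C_2e^{-(T-T_\sharp)/C_2}<\tfrac1{16}e^{-(2L+6)T_\sharp}.
\]
This holds for $T\ge C_3(1+T_\sharp)$, where $C_3$ depends only on $C_2$ and $L$.
Assertion (2) is proved, and (3) follows from Lemma \ref{flow}(3). \qed

\section*{Appendix B}

\textbf{Proof of Theorem \ref{lower}:}
Let $\mu$ be given by Proposition \ref{carleman}, and put
\[
k_0=e^{-\mu^2T},\qquad\varrho_1=\varrho+\frac{\varrho k_0^2}{32},\qquad
\eta=\frac{\mu k_0^2\varrho^2}4 .
\]
We take $2\mu^2+\log(32/\varrho^2)$ as the constant $C$ of the statement. Then
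$e^{-C(1+T)}\le\min\{\varrho_1-\varrho,\eta\}$, and $p=m-\gamma$ satisfies \eqref{pbounds}.
We use the field \eqref{relative} and the weight \eqref{weight}. Below, $C'$ denotes
constants independent of $\eps$ and of the control.

\step1 \textbf{A cut-off supported in the uncontrolled ball.} Let $\chi=h(\theta/\eta)$,
where $h$ is smooth, $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$. On the support of
$\chi$ we have $|z-kp|^2\le k^2\varrho_1^2-k_0^2\varrho^2/4$. Since $k\le1$ and
$\varrho_1\le2\varrho$, this implies $|z-kp|\le k\varrho_1-\varrho k_0^2/16$. Therefore
\[
|\gamma(t)+z-m(t)|=|z-p|\le|z-kp|+(1-k)|p|\le\varrho_1-\frac{\varrho k_0^2}{16}<\varrho .
\]
So $\gamma(t)+\operatorname{supp}\chi(\cdot,t)$ is a compact subset of
$B(m(t),\varrho)\subset\Omega\setminus\omega$.

\step2 \textbf{The right-hand side of \eqref{carl}.} Let $u$ be any control that drives
$y_0\equiv1$ to zero at time $T$, and put $w(z,t)=\chi(z,t)\,y(\gamma(t)+z,t)$. By Step 1
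the control does not appear in the equation for $w$:
\[
Pw=(P\chi)\,y-2\eps\nabla\chi\cdot\nabla y .
\]
This function is square integrable, and $w(\cdot,0)=\chi(\cdot,0)$ is smooth. Hence $w$ is
admissible, by the $L^2$ regularity of the heat equation on $\R^d$. Moreover
$w(\cdot,T)=0$, and $Pw$ is supported in $\{\theta\le2\eta\}$. By Lemma \ref{apriori}, the
right-hand side of \eqref{carl} is at most
\[
C'\eps^{-d-1}e^{4\eta/\eps}\big(1+\|u\|^2_{L^2(\omega_T)}\big).
\]

\step3 \textbf{The left-hand side of \eqref{carl}.} It equals
\[
\frac1\eps\int e^{2\theta/\eps}\Big((\partial_t\theta+b\cdot\nabla\theta)\chi^2
-2\eps\chi\nabla\chi\cdot\nabla\theta-\eps^2|\nabla\chi|^2\Big)(z,0)\dd z .
\]
The quadratic polynomial $\theta(\cdot,0)$ has a strict maximum at $z_0=k_0p(0)$, with
value $\mu k_0^2\varrho_1^2\ge4\eta$. Near $z_0$ we have $\chi=1$, and at $z_0$ we have
\[
\partial_t\theta+b\cdot\nabla\theta=2\mu^3k_0^2\varrho_1^2>0 .
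\]
By Laplace's method, the left-hand side is at least $e^{7\eta/\eps}$ for small $\eps$.

Comparing Steps 2 and 3, we find that $\|u\|_{L^2(\omega_T)}\ge e^{\eta/\eps}$ for all
sufficiently small $\eps$ and every such control. Thus
$\K(\eps,T)\ge|\Omega|^{-1/2}e^{\eta/\eps}$, which gives \eqref{explosion}. \qed

\bigskip\noindent\textbf{Proof of Corollary \ref{cor}:}
Let $\varrho$ and $L'$ be given by Lemma \ref{ball}. Let $C$ be the constant of Theorem
\ref{lower} for $(d,L',\varrho)$, and note that $e^{-C}<\varrho$. If
$r(T)\le e^{-C(1+T)}$, we apply Lemma \ref{ball} and Theorem \ref{lower} to a trajectory
that attains $r(T)$. This gives \eqref{explosion}, and hence $T_M\ge T$.

If $T>0$ and $C(1+T)<T_\sharp$, then $r(T)\le r(C(1+T))<e^{-C(1+T)}$. This proves (1).

If $T_F<\infty$, take $T=T_F+L^{-1}e^{-C(2+T_F)}$. By Lemma \ref{flow}(1),
$r(T)\le e^{-C(2+T_F)}\le e^{-C(1+T)}$. This proves (2). \qed

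\bigskip\noindent\textbf{Proof of Theorem \ref{family}:}
Put $\gamma_a=(1+a)e$. On $B(0,6)$ the velocity is $x-\gamma_a+\gamma_a'$, so $\gamma_a$ is
a trajectory. Since $|\gamma_a-\gamma_a'|\le\frac32\sqrt2<3$, we have
$\B\cdot x/|x|\ge1$ for $4\le|x|<6$. Hence \ref{H1}--\ref{H3} hold uniformly in $a$, and
backward trajectories issued from $\overline B(0,9/2)$ stay in that ball. They are given
by
\[
\Phi(t,t_0,x)=\gamma_a(t)+e^{t-t_0}\big(x-\gamma_a(t_0)\big),\qquad t\le t_0 .
\]
Let $x_0\in\overline\Omega$ and $t_0\ge9$. Put $z=x_0-\gamma_a(t_0)$ and
$I=[t_0-2-2\pi,\,t_0-2]\subset(t_0-9,t_0)$. If $t\in I$, $|e(t)|=1$ and $z\cdot e(t)\ge0$,
then
\begin{equation}\label{annulus}
1+a\le|\Phi(t,t_0,x_0)|\le\tfrac32+\tfrac{11}2e^{-2}<\tfrac52,
\end{equation}
and the first inequality is strict if $z\ne0$. One of any two consecutive multiples of
$\pi$ in $I$ is such a time. This proves \ref{H4}. At that time the image of
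$\overline B(x_0,a)$ is a ball of radius at most $e^{-2}a$, so \eqref{FC} holds with
$r_0=a$ when $a>0$.

Since $|\gamma_a|\le1+a$, we have $r(T)\le a$ for all $T$, and so $T_\sharp\ge\log(1/a)$.
Assertions (1) and (2) now follow from Theorem \ref{upper} and Corollary \ref{cor}.

Finally, let $a=0$ and $d\ge2$. The whole of $\Gamma$ is an outflow boundary, so the
transport equation needs no boundary condition. For $x\in\Omega\setminus\{\gamma_0(9)\}$,
let $\ell(x)$ be the time that $t\mapsto\Phi(t,9,x)$ spends in $\omega$ during $[0,9]$. By
\eqref{annulus}, $\ell(x)\ge\pi$. Define
\[
u(\Phi(t,9,x),t)=-\frac{y_0(\Phi(0,9,x))}{\ell(x)}
\]
along these trajectories, and $u=0$ elsewhere. Integration along characteristics gives
$y(\cdot,9)=0$. The Jacobians of the flow are bounded above and below on $[0,9]$, so
$\|u\|_{L^2(\omega_9)}\le C\|y_0\|$. \qed

\section*{Appendix C}

\textbf{Proof of Proposition \ref{carleman}:}
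Throughout the proof, $C$ and the constants implied by $O(\cdot)$ depend only on $d,L$ and
$\varrho$. In particular they do not depend on $\mu$, $T$ or $\eps$.

\step1 \textbf{Reduction to a pointwise inequality.} We have
$\nabla X=\nabla b-4\mu\,\mathrm{Id}$. Put $\Lambda=8\mu+2L+1$. By \eqref{bbounds} and
Young's inequality,
\[
J\ge-\Lambda\eps\|\nabla\psi\|^2-C\eps E
+\frac1\eps\int(\partial_tW+X\cdot\nabla W)\psi^2\dd z
=-\Lambda Q-C\eps E+\frac1\eps\int H\psi^2\dd z,
\]
where
\[
H:=\partial_tW+X\cdot\nabla W-\Lambda W .
\]
Suppose that $\mu$ has been chosen so that
\begin{equation}\label{pseudo}
H\ge k^2\quad\text{almost everywhere on }\{\theta\ge0\}.
\end{equation}
Since $\frac12\|F\|^2\le\|e^{\theta/\eps}Pw\|^2+CE$, Lemma \ref{identity} gives
\[
Q'-\Lambda Q\le\|e^{\theta/\eps}Pw\|^2+\Big(C-\frac{k(0)^2}\eps\Big)E
\le\|e^{\theta/\eps}Pw\|^2
\]
for small $\eps$. We multiply by $e^{-\Lambda t}$, integrate over $(0,T)$, and use
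$Q(T)=0$. This gives $-Q(0)\le\int_0^T\|e^{\theta/\eps}Pw\|^2\dd t$, which is
\eqref{carl}. It remains to prove \eqref{pseudo}.

\step2 \textbf{Expansion of $W$.} Put $q=\varrho_1^2-|p|^2\ge0$, so that
$\theta=\mu(k^2q+2k\,p\cdot z-|z|^2)$. On $\{\theta\ge0\}$ we have
\begin{equation}\label{region}
|z|\le4k,\qquad k^2q+2k\,p\cdot z\ge|z|^2 .
\end{equation}
Since $k'=\mu^2k$ and $\nabla\theta=2\mu(kp-z)$, we find
\[
X=b+4\mu(kp-z)=O(\mu k),\qquad W=\mu^3W_3+\mu^2W_2+\mu W_1,
\]
with
\[
W_3=2k^2q+2k\,p\cdot z,\qquad W_2=4|kp-z|^2,\qquad
W_1=k^2q'+2k\,p'\cdot z+2b\cdot(kp-z).
\]

\step3 \textbf{Estimate of each term on $\{\theta\ge0\}$.} We use \eqref{bbounds},
\eqref{pbounds} and \eqref{region}. The three positive contributions are
\begin{align*}
\partial_tW_3&=\mu^2(4k^2q+2k\,p\cdot z)+2k^2q'+2k\,p'\cdot z
\ \ge\ \mu^2(3k^2q+|z|^2)-Ck^2,\\
X\cdot\nabla W_3&=2k\,p\cdot\big(b+4\mu(kp-z)\big)\ \ge\ 8\mu k^2|p|^2-C\mu k|z|,\\
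\partial_tW_2&=8(kp-z)\cdot(\mu^2kp+kp')\ \ge\ 8\mu^2k^2|p|^2-C\mu^2k|z|-Ck^2 .
\end{align*}
For the other terms, we have $W_1,W_2=O(k^2)$ and $\nabla W_1,\nabla W_2=O(k)$. The bound
$|\partial_tb|\le C|z|$ gives $\partial_tW_1=O(\mu^2k^2)$. Hence
\[
\mu^2X\cdot\nabla W_2+\mu\,(\partial_tW_1+X\cdot\nabla W_1)=O(\mu^3k^2).
\]
Finally, $\Lambda\le C\mu$ and $|W_3|\le C(k^2q+k|z|)$, so that
\[
\Lambda|W|\le C\mu^4(k^2q+k|z|)+C\mu^3k^2 .
\]

\step4 \textbf{Conclusion.} Adding these estimates, we obtain
\[
H\ge\mu^5(3k^2q+|z|^2)+16\mu^4k^2|p|^2-C\mu^4(k^2q+k|z|)-C\mu^3k^2 .
\]
By Young's inequality, $C\mu^4k|z|\le\mu^5|z|^2+\frac14C^2\mu^3k^2$. For $\mu\ge C$ we
deduce, with a new constant $C$, that
\[
H\ge\mu^4k^2(q+|p|^2)-C\mu^3k^2\ge\mu^3k^2(\mu\varrho^2-C).
\]
Thus \eqref{pseudo} holds for a large $\mu$ depending only on $d,L$ and $\varrho$. \qed

\end{document}
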